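\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\dwl}{\delta\text{-}\mathsf{MC}\text{-}\mathsf{WL}}
\newcommand{\rwl}{\mathsf{R}\text{-}\mathsf{MC}\text{-}\mathsf{WL}}
\newcommand{\rcwl}{\mathsf{RC}\text{-}\mathsf{MC}\text{-}\mathsf{WL}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\ }

\title{Sparse Graph Neural Networks Solve the Max-Cut SDP\\ in $\widetilde\Theta(\eps^{-3/4})$ Layers}
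\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks can replace the semidefinite programming (SDP) solver in branch and bound for Max-Cut. Chen, Qian, Morris, Lodi, and Li support this approach with a color refinement costing $\cO(n^2+ne)$ per round, and with a theorem that its stable colors determine the optimal SDP solutions. We determine how many rounds such refinements need. For a refinement with the same cost per round, we show that $\cO(\eps^{-3/4}\log^2(n/\eps))$ rounds and a single readout give exactly feasible primal and dual solutions on all $n$-vertex instances, with duality gap at most $\eps$ times the total absolute weight. The exponent is optimal: there are instances with $\mathrm{poly}(1/\eps)$ vertices on which even a stronger refinement needs $\Omega(\eps^{-3/4})$ rounds to represent either an $\eps$-optimal primal or an $\eps$-optimal dual solution. Our refinement differs slightly from that of Chen et al., and some change is necessary, because the primal part of their theorem fails on a graph with $24$ vertices.
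\end{abstract}

\section{Introduction}

Exact solvers for the \emph{Max-Cut problem} commonly bound each node of a search tree by a \emph{semidefinite programming} (SDP) relaxation~\cite{GW,biqmac}. Since one search may evaluate millions of related relaxations, it is attractive to predict their solutions with a \emph{graph neural network} (GNN). Qian and Morris~\cite{QM} studied the expressivity needed for this task and proposed an architecture with cubic cost per layer. Chen et al.~\cite{source} then designed a sparse color refinement for Max-Cut, called $\dwl$, whose rounds cost $\cO(n^2+ne)$ on graphs with $n$ vertices and $e$ edges. Their main theorem states that the optimal primal and dual solutions are constant on its stable color classes.

A statement about stable colors does not say what a network of a given depth can do. It also does not provide one readout that works for all instances. Here, we ask how many sparse rounds are needed for feasible solutions of accuracy $\eps$.

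\paragraph{Contributions} We answer this question up to a squared logarithm. Errors are measured relative to the total absolute edge weight.
\begin{enumerate}
\item For a refinement $\rwl$ with cost $\cO(n^2+ne)$ per round, $\cO(\eps^{-3/4}\log^2(n/\eps))$ rounds suffice for feasible primal and dual solutions with gap $\eps$. The weights may be arbitrary reals, and the readout depends only on $n$ and $\eps$.
\item We prove a lower bound of $\Omega(\eps^{-3/4})$ rounds. It holds for the primal and the dual separately, for nonnegative weights, and for readouts tailored to the instance. It allows arbitrary local and global aggregation over both rows and columns.
\item We show that the primal assertion of \cite[Theorem~2.1]{source} is false for $\dwl$, and that both of its assertions hold for $\rwl$.
\end{enumerate}
\emph{Thus the qualitative guarantee of \cite{source} can be repaired at no extra asymptotic cost per layer, and strengthened to a trade-off between depth and accuracy with the optimal exponent $3/4$.}

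\subsection{Related work}

\paragraph{GNNs for semidefinite programming} The closest works are \cite{source,QM}, whose theorems concern stable colorings. Yau et al.~\cite{OptGNN} solve SDP relaxations of constraint satisfaction problems by polynomially many rounds of randomized message passing. Fan and Montanari~\cite{FM} analyze local algorithms for a related SDP on sparse random graphs. We know of no earlier tight depth bound for representing SDP solutions by deterministic pair colorings.

\paragraph{Weisfeiler--Leman variants} The refinements we use are not new in themselves. They are edge-weighted versions of tests in the subgraph hierarchy of Zhang et al.~\cite{Zhang} and of the sparsity-aware tests of Morris et al.~\cite{Morris}. Our lower bound uses the parity gadgets and pebble arguments of Cai, F\"urer, and Immerman~\cite{CFI}. F\"urer~\cite{Furer} used these to bound the number of rounds, and Atserias and Dawar~\cite{AD} combined indistinguishability of parity systems with approximation gaps. What we add is a system with the optimal relation between the number of rounds and the SDP gap.

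\paragraph{First-order methods and symmetry reduction} Arora and Kale~\cite{AK} and Lee and Padmanabhan~\cite{LP} solve the Max-Cut SDP by matrix multiplicative weights, aiming at small total running time. We use the error measure of \cite{LP}. Our algorithm combines the proximal method of multipliers~\cite{Rock}, a factorized primal variable~\cite{BM}, and the fixed-share idea from online learning~\cite{HW}. Its analysis relies on the multivariate Golden--Thompson inequality of Sutter, Berta, and Tomamichel~\cite{SBT}. For stable colors, we use the standard projection onto a matrix algebra; see Permenter and Parrilo~\cite{PP}.

\subsection{Background}

\paragraph{Semidefinite relaxation} An \emph{instance} is a nonzero symmetric weight matrix $C\in\mathbb{R}^{n\times n}$ with zero diagonal. Let $\one$ be the all-ones vector and $L\coloneqq\Diag(C\one)-C$. The primal and dual relaxations have the common optimal value
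\[
f^*=\max\{\ip{L}{X} : X\succeq0,\ \diag(X)=\one\}=\min\{\one^\top y : \Diag(y)-L\succeq 0\}.
\]
As in \cite{source}, $X^*$ is the optimal primal solution of least Frobenius norm. The optimal dual solution $y^*$ is unique, because complementary slackness gives $y_i^*=(LX^*)_{ii}$. An instance is \emph{normalized} if $\|C\|_1\coloneqq\sum_{i,j}|C_{ij}|=1$. For nonnegative weights, $f^*\ge\ip{L}{I}=\|C\|_1$, so an additive error $\eps$ on a normalized instance is also a relative error of at most $\eps$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

\paragraph{Sparse color refinement} All refinements start from $v^0_{ij}\coloneqq(C_{ij},\mathbb{I}_{i=j})$. They use one injective function $\hash$ for all instances, and $v^\infty$ denotes the stable coloring. The update of $\dwl$ is
\[
v^t_{ij}\coloneqq\hash\bigl(v^{t-1}_{ij},\ \ms{(v^{t-1}_{iu},C_{uj})\mid C_{uj}\ne0}\oplus\ms{(v^{t-1}_{uj},C_{iu})\mid C_{iu}\neq0}\bigr),
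\]
where $\oplus$ ignores the order of its two arguments. Consequently, $v^t_{ij}=v^t_{ji}$.

\section{A sparse refinement with optimal depth}

We first explain why the update has to change, and then state the main result. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Row-pooling refinement}

Forgetting the order of the two multisets loses information that the SDP needs.

\begin{proposition}\label{prop:counter}
There is an instance with $24$ vertices and edge weights in $\{3,10\}$ on which no optimal primal solution is constant on the stable color classes of $\dwl$.
\end{proposition}

The gap in the proof in \cite{source} is the following. Its spectral lemma concerns the matrix along which messages are passed, namely $C$, but it is applied to solver iterates, which are other matrices.

We therefore keep only one of the two multisets, and pool over the row:
\[
\rwl:\quad v^t_{ij}\coloneqq\hash\bigl(v^{t-1}_{ij},\ \ms{(v^{t-1}_{uj},C_{iu})\mid C_{iu}\neq0},\ \ms{v^{t-1}_{iu}\mid u\in[n]}\bigr).
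\]
The last multiset is formed once per row, so a round still costs $\cO(n^2+ne)$. For the lower bound, we allow aggregation over entire rows and columns:
\[
\rcwl:\quad v^t_{ij}\coloneqq\hash\bigl(v^{t-1}_{ij},\ \ms{(v^{t-1}_{uj},C_{iu})\mid u\in[n]},\ \ms{(v^{t-1}_{iu},C_{uj})\mid u\in[n]}\bigr).
\]
By induction on $t$, the round-$t$ colors of $\rcwl$ determine those of both $\rwl$ and $\dwl$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For all $n\ge2$ and $\eps\in(0,1)$, there are $T=\cO(\eps^{-3/4}\log^2(n/\eps))$ and functions $\mathcal X,\mathcal Y$ with the following property. On every normalized $n$-vertex instance, the colors of $\rwl$ yield a primal-feasible matrix $X_{ij}\coloneqq\mathcal X(v^T_{ij})$ and a dual-feasible vector $y_i\coloneqq\mathcal Y(v^T_{ii})$ with
\[
\one^\top y-\ip{L}{X}\le\eps .
\]
\item There is a constant $c>0$ such that, for every sufficiently small $\eps>0$, some normalized instance with nonnegative weights and $\mathrm{poly}(1/\eps)$ vertices has the following property. After $T\le c\,\eps^{-3/4}$ rounds of $\rcwl$, every feasible $X$ that is constant on the color classes has $\ip{L}{X}<f^*-\eps$, and every feasible $y$ that is constant on the diagonal color classes has $\one^\top y>f^*+\eps$.
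\item On every instance, the stable colors of $\rwl$ satisfy
\[
v^\infty_{ij}=v^\infty_{pq}\implies X^*_{ij}=X^*_{pq},\qquad v^\infty_{kk}=v^\infty_{ll}\implies y^*_k=y^*_l .
\]
\end{enumerate}
\end{theorem}

Part (c) is the conclusion sought in \cite{source}. Part (b) applies to every network whose layer-$t$ features are functions of the round-$t$ colors, whatever its width. Part (a) is constructive and uses only sum aggregation of $\mathrm{poly}(n/\eps)$ real numbers per pair. Its dual output is already feasible, so the eigenvalue-based correction of \cite{source} is not needed.

\subsection{Where the exponent comes from}

\paragraph{Upper bound} Suppose that the current dual solution has error $\gamma$. After rescaling by degrees, it is within distance $\cO(\sqrt\gamma)$ of the optimum. This allows implicit primal steps of length $h=\gamma^{-1/2}$, and about $h$ such steps halve the error. Each step is a convex problem in a factor of $X$ with condition number $\cO(h)$, so it takes about $\sqrt h$ rounds. The total is $h^{3/2}=\gamma^{-3/4}$, up to logarithms. The slack matrices of different steps do not commute. We therefore multiply by complex powers of their resolvents, whose products certify that the averaged slack matrix is nearly positive semidefinite. The same certificate keeps each step convex.

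\paragraph{Lower bound} We build a parity system with $m$ levels and contradictory ends. To pass one level, the refinement must combine information from two sites at distance $2d$, so it needs $\Omega(md)$ rounds in total. An SDP solution can absorb the contradiction in the constraints between sites, at relative cost $\Omega(1/m^2)$, or along the paths within the levels, at relative cost $\Omega(1/(md^2))$. For $m=d^2$, the gap is $\Omega(d^{-4})$ and the number of rounds is $\Omega(d^3)$.

\section{Conclusion}

Sparse pair refinement represents feasible $\eps$-optimal solutions of the Max-Cut SDP after $\widetilde\Theta(\eps^{-3/4})$ rounds in the worst case. One sparse aggregation and one row pooling per round attain this rate, and further row or column aggregations cannot improve the exponent.

\paragraph{Limitations and possible future directions} Our results concern expressivity in exact arithmetic. They do not show that training finds the construction, and its polynomial width is far from practical. The two bounds differ by a factor $\cO(\log^2(n/\eps))$. The lower bound does not apply to the dense architecture of \cite{source} or to networks with random node identifiers. Finally, Proposition~\ref{prop:counter} concerns the primal solution only, and we leave open whether $\dwl$ always determines $y^*$.

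\appendix

\section{Omitted proofs}\label{sec:proofs}

Notation introduced in one subsection is local to it.

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $P$ consist of three disjoint $4$-cycles and $Q$ of four disjoint triangles, all with edge weight $10$. Join every vertex of $P$ to every vertex of $Q$ with weight $3$. All weighted degrees equal $56$.

\xhdr{The colors} The colors of $\dwl$ are symmetric and invariant under automorphisms. The automorphism group is transitive on $P\times Q$, so in each round all pairs with one vertex on each side have the same color. Let $\mathcal N$ be the set of pairs whose vertices lie on the same side but in different cycles. These pairs have the same initial color. Take a pair in $\mathcal N$ and replace either one of its vertices by a neighbor. This gives two pairs in $\mathcal N$ along edges of weight $10$, and twelve pairs across the sides along edges of weight $3$. By induction, $\mathcal N$ is monochromatic in every round.

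\xhdr{The solutions} Let $y$ equal $76$ on $P$ and $68.4$ on $Q$, and put $S\coloneqq\Diag(y)-L$. On vectors that sum to zero on each side, $S$ acts as $10A_P+20I$ on $P$ and as $10A_Q+12.4I$ on $Q$, where $A_P,A_Q$ are the adjacency matrices of the cycles. The first matrix is positive semidefinite, and its kernel is spanned by the alternating $\pm1$ vectors $a_1,a_2,a_3$ of the three $4$-cycles. The second is positive definite. On vectors that are constant on each side, $S$ acts as
\[
\begin{pmatrix}40&36\\36&32.4\end{pmatrix}\succeq0,
\]
with kernel spanned by the vector $\xi$ that equals $0.9$ on $P$ and $-1$ on $Q$. Hence $y$ is feasible. It is optimal, because $\xi\xi^\top+0.19\sum_la_la_l^\top$ is primal feasible and orthogonal to $S$.

Every optimal $X$ therefore has range in the span of $\xi,a_1,a_2,a_3$. When $X$ is expanded in this basis, the diagonal on $Q$ forces the coefficient of $\xi\xi^\top$ to be $1$. So $X$ equals $1$ on $Q\times Q$, while its average over the pairs between two different $4$-cycles is $0.81$. Thus $X$ is not constant on $\mathcal N$.
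\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We use three published results.

\xhdr{Fact 1} \cite[Corollary~3.3, with $p\to\infty$]{SBT} Let $\beta_0(\tau)\coloneqq\frac\pi2(\cosh(\pi\tau)+1)^{-1}$, a probability density on $\mathbb R$. For Hermitian matrices $H_1,\dots,H_k$,
\[
\lambda_{\max}\Bigl(\sum_lH_l\Bigr)\le\int_{\mathbb R}\beta_0(\tau)\log\Bigl\|\prod_l\exp((1+\mathrm i\tau)H_l)\Bigr\|\,d\tau .
\]

\xhdr{Fact 2} \cite[Section~2.2]{Nest} Let $F$ be strongly convex and smooth with condition number at most $\kappa$. Nesterov's method with constant step and momentum, started at $0$, has $\|\nabla F\|\le\delta$ after $\cO(\sqrt\kappa\log(2+\kappa\|\nabla F(0)\|/\delta))$ iterations and at all later ones.

\xhdr{Fact 3} \cite[Theorem~8.2]{Tref} If a function is analytic and bounded by $B$ inside the Bernstein ellipse with parameter $\varrho>1$ around an interval, then on that interval it is within $2B\varrho^{-s}/(\varrho-1)$ of a polynomial of degree $s$.

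\xhdr{Computable matrices} Fix $n$ and $\eps$. An instance-dependent matrix $Y\in\mathbb C^{n\times n}$ is \emph{$t$-computable} if $Y_{ij}$ is a function of the $\rwl$ color $v^t_{ij}$, with the same function for all normalized instances. A vector $z$ is $t$-computable if $z\one^\top$ is. The update rule gives the following.
\begin{itemize}
\item $I$ and $C$ are $0$-computable, and $t$-computable matrices are $(t+1)$-computable.
\item Entrywise functions of $t$-computable matrices are $t$-computable. In particular, so is $\Diag(z)Y$ if $z$ and $Y$ are.
\item If $Y$ is $t$-computable, then $CY$ and $Y\one$ are $(t+1)$-computable.
\end{itemize}
We also use wide matrices made of $n\times n$ blocks placed side by side. Multiplying such a matrix by $C$ and finding its squared row norms together take one round.

\xhdr{Rescaling} Let $\mu_i\coloneqq\sum_j|C_{ij}|$. The vector $\mu$ is $1$-computable and sums to $1$. For an isolated vertex $i$, we output $X_{ij}=\mathbb I_{i=j}$ and $y_i=0$, and we run the construction on the other vertices. So assume $\mu>0$, and put
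\[
M\coloneqq\Diag(\mu),\qquad A\coloneqq-M^{-1/2}CM^{-1/2},\qquad S(z)\coloneqq\Diag(z)-A,\qquad \|z\|_\mu^2\coloneqq\sum_i\mu_iz_i^2 .
\]
Since $M\pm C$ are diagonally dominant, $\|A\|\le1$. Left multiplication by $A$ takes one round. The substitution $y=C\one+Mz$ gives $\Diag(y)-L=M^{1/2}S(z)M^{1/2}$.

Let $z^*$ correspond to $y^*$, and put $S^*\coloneqq S(z^*)$ and $\rho^*\coloneqq M^{1/2}X^*M^{1/2}$. Then $S^*\succeq0$, $S^*\rho^*=0$, and $\diag(\rho^*)=\mu$. From $\mu_iz_i^*=-\sum_jC_{ij}X^*_{ij}$ and $z_i^*=S^*_{ii}$, we get $0\le z_i^*\le1$ and $\|S^*\|\le2$. For every $z$ and every feasible $X$,
\begin{equation}\label{eq:gaps}
\one^\top y-f^*=\mu^\top(z-z^*)=\ip{S(z)}{\rho^*},\qquad f^*-\ip LX=\ip{S^*}{M^{1/2}XM^{1/2}} .
\end{equation}

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $S(z)\succeq0$ and $z\le3\one$, then $\|z-z^*\|_\mu^2\le4\mu^\top(z-z^*)$.
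\item Let $\rho\succeq0$ be real with diagonal $r$. Put $X_{ii}\coloneqq1$ and, for $i\neq j$, $X_{ij}\coloneqq\rho_{ij}/\sqrt{r_ir_j}$, read as $0$ if $r_ir_j=0$. Then $X$ is feasible, and
\[
f^*-\ip LX\le2\ip{S^*}{\rho}+4\sum_i(\sqrt{r_i}-\sqrt{\mu_i})^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Diag(z-z^*)(\rho^*)^{1/2}=S(z)(\rho^*)^{1/2}$. Take squared Frobenius norms, and use $S(z)^2\preceq4S(z)$ and \eqref{eq:gaps}.

(ii) Write $\rho=UU^\top$. Obtain $U'$ by rescaling each row $i$ of $U$ to length $\sqrt{\mu_i}$, using a new orthogonal direction for each zero row. Then $U'U'^\top=M^{1/2}XM^{1/2}$ and $\|U'-U\|_F^2=\sum_i(\sqrt{r_i}-\sqrt{\mu_i})^2$. Now use \eqref{eq:gaps} and
$\|(S^*)^{1/2}U'\|_F^2\le2\|(S^*)^{1/2}U\|_F^2+2\|S^*\|\,\|U'-U\|_F^2$.
\end{proof}

The main step halves the dual error.

\begin{lemma}\label{lem:phase}
Let $\eps/42\le\gamma\le1$ and $2\le\zeta\le3$. Suppose that $z_0$ is $t$-computable and that, on every normalized instance,
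\[
S(z_0)\succeq0,\qquad z_0\le\zeta\one,\qquad\mu^\top(z_0-z^*)\le\gamma .
\]
After $\cO(\gamma^{-3/4}\log^2(n/\eps))$ further rounds, a vector $z'$ and a feasible matrix $X$ are computable such that
\[
S(z')\succeq0,\qquad z'\le(\zeta+\gamma/300)\one,\qquad\mu^\top(z'-z^*)\le\gamma/2,\qquad f^*-\ip LX\le20\gamma .
\]
\end{lemma}

\begin{proof}
For an integer $\Lambda=\Theta(\log(n/\eps))$, set
\[
h\coloneqq\gamma^{-1/2},\quad \eta\coloneqq\frac1{64h\Lambda},\quad K\coloneqq\lceil300h\Lambda\rceil,\quad N\coloneqq40nK^6,\quad\delta\coloneqq\frac1N,\quad\beta\coloneqq(nNK)^{-1/2}.
\]
We choose the constant in $\Lambda$ so that $\Lambda\ge1+\log(40nK^4)$.

Choose $\tau_1,\dots,\tau_N\in[-\log K,\log K]$ so that every point of this interval is within $2\log K/N$ of one of them. The Bernstein ellipse with parameter $1+1/(3\sqrt h)$ around $[1/2,5h]$ lies in the half-plane $\operatorname{Re}x>1/4$, where $|x^{-1-\mathrm i\tau_a}|\le4K^{\pi/2}$. By Fact~3, there are polynomials $p_a$ of degree $\cO(\sqrt h\,\Lambda)$ with
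\begin{equation}\label{eq:poly}
|p_a(x)-x^{-1-\mathrm i\tau_a}|\le\delta\qquad\text{for all }x\in[1/2,5h].
\end{equation}

\xhdr{The algorithm} Let $S_0\coloneqq S(z_0)$. Let $W_1$ consist of $N$ blocks $\beta I$, one of each \emph{type} $a\in[N]$. For $k=1,\dots,K$, do the following.
\begin{enumerate}
\item For a complex matrix $V$ of the same shape as $W_k$, let $r_i(V)$ be the squared norm of its $i$th row, and put
\[
z(V)_i\coloneqq\min\bigl\{\zeta,\ z_{k-1,i}+\eta\,(r_i(V)/\mu_i-1)\bigr\}.
\]
By the method in Step~1 below, find $V_k$ with
\begin{equation}\label{eq:implicit}
\|(I+hS(z(V_k)))V_k-W_k\|_F\le\delta .
\end{equation}
Set $z_k\coloneqq z(V_k)$, $S_k\coloneqq S(z_k)$, and $\rho_k\coloneqq\operatorname{Re}(V_kV_k^\dagger)\succeq0$.
\item Multiply each block of type $a$ in $W_k$ on the left by $P_{k,a}\coloneqq p_a(I+hS_k)$. Append $N$ new blocks $\beta I$, one of each type. Call the result $W_{k+1}$.
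\end{enumerate}
Put $w_k\coloneqq\|W_k\|_F^2$. Each group of new blocks contributes $1/K$ to this quantity. We prove by induction that, for all $k\le K$,
\begin{equation}\label{eq:inv}
S_{k-1}\succeq-\tfrac1{4h}I\qquad\text{and}\qquad w_k\le K .
\end{equation}
This holds for $k=1$. Assume that it holds for all indices up to $k$. Steps 1--4 establish it for $k+1$.

\xhdr{Step 1: The implicit step is convex} Put $c_i\coloneqq\zeta-z_{k-1,i}+\eta$ and $\phi_i(s)\coloneqq\min\{c_i,\eta s/\mu_i\}$. The diagonal of $S_{k-1}$ is $z_{k-1}$, so $0\le c_i\le4$. We have $z(V)_i=z_{k-1,i}-\eta+\phi_i(r_i(V))$. Hence the matrix inside the norm in \eqref{eq:implicit} is the gradient at $V_k$ of
\[
F(V)\coloneqq\tfrac12\operatorname{tr}\bigl(V^\dagger((1-h\eta)I+hS_{k-1})V\bigr)+\frac h2\sum_i\int_0^{r_i(V)}\phi_i(s)\,ds-\operatorname{Re}\operatorname{tr}(W_k^\dagger V),
\]
viewed as a function of real and imaginary parts.

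The Hessian of the first term lies between $1/2$ and $5h$. Where it exists, the Jacobian of the continuous map $u\mapsto\phi_i(\|u\|^2)u$ has eigenvalues $\phi_i(s)$ and $\phi_i(s)+2s\phi_i'(s)$, with $s=\|u\|^2$. Both lie in $[0,3c_i]$. Thus $F$ is $\frac12$-strongly convex and $17h$-smooth, and $\|\nabla F(0)\|_F\le\sqrt K$. By Fact~2, a fixed number $\cO(\sqrt h\,\Lambda)$ of iterations achieves \eqref{eq:implicit}.

Moreover, $z_{k-1}-\eta\one\le z_k\le\zeta\one$, so the spectrum of $I+hS_k$ lies in $[1/2,5h]$. With $Q_k\coloneqq(I+hS_k)^{-1}$, we get from \eqref{eq:poly} that
\[
\|Q_k\|\le2,\qquad\|P_{k,a}-Q_k^{1+\mathrm i\tau_a}\|\le\delta,\qquad w_{k+1}\le9w_k+1\le10K .
\]

\xhdr{Step 2: A spectral certificate} We claim that
\begin{equation}\label{eq:interval}
h\sum_{l=j}^kS_l\succeq-\Lambda I\qquad\text{for all }1\le j\le k .
\end{equation}
For $j'\le l\le k$, the matrix $\beta P_{l,a}\cdots P_{j',a}$ is a block of $W_{l+1}$. So every product of consecutive matrices $P_{l,a}$, including the empty product, has norm at most $B\coloneqq\sqrt{10K}/\beta=20nK^4$.

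Let $|\tau|\le\log K$, and let $\tau_a$ be a nearest grid point. Since $|\log x|/x\le2$ for $x\ge1/2$,
\[
\|Q_l^{1+\mathrm i\tau}-P_{l,a}\|\le\frac{1+4\log K}N\le\frac KN=\frac1{2KB}.
\]
Write each $Q_l^{1+\mathrm i\tau}$ as $P_{l,a}$ plus an error, and expand the product. A term with $s$ errors has norm at most $B^{s+1}(2KB)^{-s}$. Therefore
\[
\|Q_k^{1+\mathrm i\tau}\cdots Q_j^{1+\mathrm i\tau}\|\le B\Bigl(1+\frac1{2K}\Bigr)^K\le2B .
\]
For $|\tau|>\log K$, this norm is at most $2^K$. As $\beta_0(\tau)\le\pi\exp(-\pi|\tau|)$, these $\tau$ have probability at most $2K^{-\pi}\le1/K$. Fact~1 now gives
\[
\lambda_{\max}\Bigl(\sum_{l=j}^k\log Q_l\Bigr)\le\log(2B)+1\le\Lambda .
\]
Since $\log Q_l\succeq-hS_l$, this proves \eqref{eq:interval}.

\xhdr{Step 3: An energy inequality} By \eqref{eq:implicit} and $w_k\le K$,
\[
\|V_k\|_F^2+2h\ip{S_k}{\rho_k}\le\|(I+hS_k)V_k\|_F^2\le w_k+3\delta K .
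\]
Also $\|V_k-Q_kW_k\|_F\le2\delta$, so $\|V_k\|_F\le3\sqrt K$. The matrices $Q_k^{\mathrm i\tau_a}$ are unitary. Hence the blocks of $W_{k+1}$ that come from $W_k$ have total Frobenius norm at most $\|Q_kW_k\|_F+\delta\sqrt K\le\|V_k\|_F+3\delta\sqrt K$. This gives $w_{k+1}\le\|V_k\|_F^2+27\delta K+1/K$. Since $30\delta K\le1/K$,
\begin{equation}\label{eq:mass}
w_{k+1}+2h\ip{S_k}{\rho_k}\le w_k+2/K .
\end{equation}
Define the vector $\chi_k$ by
\begin{equation}\label{eq:excess}
r_i(V_k)/\mu_i=1+(z_{k,i}-z_{k-1,i})/\eta+\chi_{k,i}.
\end{equation}
Then $\chi_k\ge0$. If $\chi_{k,i}>0$, then $z_{k,i}=\zeta\ge z_i^*+1$. With $D_k\coloneqq\|z_k-z^*\|_\mu^2$, it follows that
\begin{align*}
\ip{S_k}{\rho_k}&=\ip{S^*}{\rho_k}+\sum_ir_i(V_k)(z_{k,i}-z_i^*)\\
&\ge\ip{S^*}{\rho_k}+\ip{S_k}{\rho^*}+\frac{D_k-D_{k-1}}{2\eta}+\mu^\top\chi_k .
\end{align*}
Insert this into \eqref{eq:mass} and sum over the first $k$ steps. Lemma~\ref{lem:basic}(i) gives $(h/\eta)D_0\le256\Lambda$, so
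\begin{equation}\label{eq:energy}
w_{k+1}+\frac h\eta D_k+2h\sum_{l=1}^k\bigl(\ip{S^*}{\rho_l}+\mu^\top\chi_l\bigr)+2h\sum_{l=1}^k\ip{S_l}{\rho^*}\le3+256\Lambda\le259\Lambda .
\end{equation}

\xhdr{Step 4: Closing the induction} By \eqref{eq:interval} and $\operatorname{tr}\rho^*=1$, the last term on the left of \eqref{eq:energy} is at least $-2\Lambda$. The other three terms are nonnegative, so each of them is at most $261\Lambda$. In particular, $w_{k+1}\le K$.

Put $J\coloneqq8\Lambda$, so that $J\eta=1/(8h)$. Recall that $S_l\succeq S_{l-1}-\eta I$. If $k<J$, then $S_k\succeq S_0-J\eta I\succeq-\frac1{8h}I$. Otherwise, \eqref{eq:interval} gives
\[
S_k\succeq\frac1J\sum_{l=k-J+1}^kS_l-J\eta I\succeq-\frac1{4h}I .
\]
This completes the induction. In particular, the bounds of Steps 2--4 hold for $k=K$.

\xhdr{Step 5: The output} Bars denote averages over $k\in[K]$. Note that $\Lambda/(hK)\le\gamma/300$. Put $z'\coloneqq\bar z+\frac\Lambda{hK}\one$. Then $z'\le(\zeta+\gamma/300)\one$, and $S(z')\succeq0$ by \eqref{eq:interval}. By \eqref{eq:gaps} and \eqref{eq:energy},
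\[
\mu^\top(z'-z^*)\le\frac{259\Lambda}{2hK}+\frac\Lambda{hK}\le\frac\gamma2 .
\]
Let $X$ be obtained from $\bar\rho$ as in Lemma~\ref{lem:basic}(ii), and let $r\coloneqq\diag(\bar\rho)$. Step~4 gives
\[
\ip{S^*}{\bar\rho}+\mu^\top\bar\chi\le\gamma/2,\qquad D_K\le261\gamma/64 .
\]
Averaging \eqref{eq:excess} gives $r_i/\mu_i=1+u_i+\bar\chi_i$, where $u\coloneqq(z_K-z_0)/(\eta K)$. As $\eta K\ge300/64$ and $D_0\le4\gamma$, we have $\|u\|_\mu\le(\sqrt{D_K}+\sqrt{D_0})/(\eta K)\le\sqrt\gamma$.

For $s\ge-1$, we have $(\sqrt{1+s}-1)^2\le\min\{s^2,|s|\}$. For $s=u_i+\bar\chi_i$, this is at most $4u_i^2$ if $\bar\chi_i\le|u_i|$, and at most $2\bar\chi_i$ otherwise. Lemma~\ref{lem:basic}(ii) therefore yields
\[
f^*-\ip LX\le2\ip{S^*}{\bar\rho}+16\gamma+8\mu^\top\bar\chi\le20\gamma .
\]

\xhdr{Step 6: Counting rounds} A gradient of $F$ needs the row norms of $V$ and the product $AV$, so it takes one round. Multiplication by all $P_{k,a}$ takes $\cO(\sqrt h\,\Lambda)$ rounds by Horner's rule. Hence all $z_k$ and $V_k$, and so $z'$ and $r$, are computable after $T_0=\cO(K\sqrt h\,\Lambda)=\cO(\gamma^{-3/4}\Lambda^2)$ further rounds.

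It remains to compute $X$. Each block $G$ of each $V_k$ was obtained from $I$ by a linear circuit. Its gates are linear combinations with fixed coefficients, left multiplications by $A$, and left multiplications by real diagonal matrices whose diagonals are now computable. Every path in the circuit has at most $T_0$ multiplications by $A$. Keep these diagonals fixed. Then the circuit maps any computable $Y$ to $GY$ in $T_0$ rounds. All its gate matrices are real symmetric, so the reversed circuit with conjugated coefficients maps $Y$ to $G^\dagger Y$, also in $T_0$ rounds.

Let $R$ be diagonal with $R_{ii}=r_i^{-1/2}$, or $0$ if $r_i=0$. Summing over all blocks $G$ of $V_1,\dots,V_K$, we have
\[
X=\frac1K\sum_G\operatorname{Re}(RGG^\dagger R)+\Diag\bigl((\mathbb I_{r_i=0})_i\bigr).
\]
Evaluating each product from right to left takes $2T_0$ more rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
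The vector $z_0=\one$ satisfies the hypotheses of Lemma~\ref{lem:phase} with $\gamma=1$ and $\zeta=2$. Apply the lemma for $\gamma=1,\frac12,\frac14,\dots$, and stop after the first application with $\gamma\le\eps/21$. The bound $\zeta$ stays below $2+2/300$. The final $X$ and $y\coloneqq C\one+Mz'$ are computable and feasible, and by \eqref{eq:gaps} their gap is at most $20\gamma+\gamma/2\le\eps$. The numbers of rounds form a geometric series with sum $\cO(\eps^{-3/4}\log^2(n/\eps))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $d\ge2$ and $m\coloneqq d^2$. Let $\mathbb F$ be a field of characteristic $2$ and order $q$, with $8m\le q<16m$. Linear maps and dual spaces are over $\mathbb F_2$. All implied constants are absolute.

\xhdr{The variables} A \emph{bundle} $B$ consists of a vector space $\Sigma_B$ of \emph{labels} and a set of \emph{sites}. It has one Boolean variable $(p,x)$ for every site $p$ and every functional $x\in\Sigma_B^*$. Each \emph{level} $k\in[m]$ has the following bundles.
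\begin{itemize}
\item A \emph{link} $(k,\xi)$ for each $\xi\in\mathbb F$. Its sites are $-d,\dots,d$, and its label space is $\mathbb F^3$, with coordinate maps $a,c_+,c_-$. Put $b\coloneqq c_++c_-$.
\item Two \emph{codes} $(k,+)$ and $(k,-)$. Each has one site and label space $\mathbb F^2$, with coordinate maps $a_0,c$. Put $a_\xi\coloneqq a_0+\xi c$ for $\xi\in\mathbb F$.
\end{itemize}

\xhdr{The equations} We use three kinds of groups of equations over $\mathbb F_2$.
\begin{itemize}
\item A \emph{wire} joins any two consecutive sites $p,p+1$ of a link. It consists of the equations $(p,x)+(p+1,x)=0$ for all $x$.
\item A \emph{coupling} joins sites $p,p'$ of different bundles via surjective linear maps $\alpha,\alpha'$ from their label spaces to a space $\Omega$. It consists of the equations
\[
(p,x)+(p,x+\lambda\alpha)+(p',x')+(p',x'+\lambda\alpha')=0
\]
for all $x,x'$ and all nonzero $\lambda\in\Omega^*$. Such an equation has two \emph{sides}, with \emph{directions} $\lambda\alpha$ and $\lambda\alpha'$.
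\item A \emph{pin} of a site $p$ via a surjection $\alpha$ onto $\Omega$ to a value $\omega\in\Omega$ consists of the equations $(p,x)+(p,x+\lambda\alpha)=\lambda(\omega)$ for all $x$ and all nonzero $\lambda\in\Omega^*$.
\end{itemize}
Repeated equations are kept as separate equations. For $\omega\in\{0,1\}\subset\mathbb F$, the system $\Phi_\omega$ consists of all wires and, for all $k$, $\xi$, and both signs, the following groups.
\begin{enumerate}[label=(E\arabic*)]
\item If $k<m$, couple site $0$ of link $(k,\xi)$ via $b$ with site $0$ of link $(k+1,\xi)$ via $a$.
\item Couple site $\pm d$ of link $(k,\xi)$ via $(a,c_\pm)$ with code $(k,\pm)$ via $(a_\xi,c)$.
\item Couple the same two sites via $a$ and $a_\xi$. These equations repeat some of those in (E2).
\item Pin site $0$ of link $(1,\xi)$ via $a$ to $0$, and site $0$ of link $(m,\xi)$ via $b$ to $\omega$.
\end{enumerate}
There are $2dmq$ wires and at most $6mq$ couplings and pins.

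\xhdr{The graphs} The graph $G_\omega$ has two vertices $\nu^0,\nu^1$ for each variable $\nu$. For each coupling equation $o$, with variables $\nu_1,\dots,\nu_4$, it has a vertex $o^s$ for every $s\in\mathbb F_2^4$ of odd parity. Given unit vectors $u(\cdot)$ on the vertices, the \emph{energy} of $o$ is
\[
\sum_{s\text{ odd}}\Bigl\|2u(o^s)+\sum_{l=1}^4u(\nu_l^{s_l})\Bigr\|^2+\sum_{l=1}^4\|u(\nu_l^0)+u(\nu_l^1)\|^2 .
\]
The energy of an equation $\nu_1+\nu_2=\theta$ is
\[
\sum_{s\in\mathbb F_2}\|u(\nu_1^s)+u(\nu_2^{s+\theta+1})\|^2+\sum_{l=1}^2\|u(\nu_l^0)+u(\nu_l^1)\|^2 .
\]
For a group $\Gamma$, let $E_\Gamma$ be the average energy of its equations. Put
\[
\mathcal E\coloneqq\sum_{\Gamma\text{ coupling or pin}}E_\Gamma+\frac1d\sum_{\Gamma\text{ wire}}E_\Gamma .
\]
Expanding the squares gives $\mathcal E=\mathrm{const}+\ip CX$, where $X$ is the Gram matrix and $C$ is symmetric and nonnegative with zero diagonal. This $C$ is the weight matrix of $G_\omega$. The constant and $\|C\|_1=\cO(mq)$ do not depend on $\omega$. The graph has $\cO(mq^8)$ vertices.

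\begin{lemma}\label{lem:gap}
$f^*(G_0)-f^*(G_1)=\Omega(q/m)$.
\end{lemma}

\begin{proof}
In $G_0$, the choice $u(\nu^s)=(-1)^s$ and $u(o^s)=-\frac12\sum_l(-1)^{s_l}\in\{\pm1\}$ has energy zero. Since $\ip LX=\|C\|_1-\ip CX$, it suffices to show that $\mathcal E=\Omega(q/m)$ for all unit vectors on $G_1$. Write $u_\nu\coloneqq u(\nu^0)$.

\xhdr{Single equations} If $\nu_1+\nu_2=\theta$ has energy $E$, then $\|u_{\nu_1}-(-1)^\theta u_{\nu_2}\|=\cO(\sqrt E)$. If a coupling equation has energy $E$, then both vectors $u_{\nu_1}+u_{\nu_2}\pm(u_{\nu_3}-u_{\nu_4})$ have norm $2+\cO(\sqrt E)$. Their norms are at most $4$, so their squared norms are $4+\cO(\sqrt E)$. These squared norms sum to $8+4\ip{u_{\nu_1}}{u_{\nu_2}}-4\ip{u_{\nu_3}}{u_{\nu_4}}$. Hence
\[
|\ip{u_{\nu_1}}{u_{\nu_2}}-\ip{u_{\nu_3}}{u_{\nu_4}}|=\cO(\sqrt E).
\]

\xhdr{Distributions on labels} For a site $p$ and a label $\sigma$ of its bundle, put
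\[
\pi_p(\sigma)\coloneqq\bigl\|\mathbb E_x(-1)^{x(\sigma)}u_{(p,x)}\bigr\|^2 .
\]
By Parseval's identity, $\pi_p$ is a probability distribution. For a linear surjection $\alpha$ onto $\Omega$ and $\omega'\in\Omega$, Fourier inversion gives
\[
\pi_p(\alpha=\omega')=\mathbb E_{\lambda\in\Omega^*}(-1)^{\lambda(\omega')}\,\mathbb E_x\ip{u_{(p,x)}}{u_{(p,x+\lambda\alpha)}} .
\]
By the bounds for single equations and Jensen's inequality, a coupling $\Gamma$ and a pin $\Gamma$ to $\omega'$ satisfy, respectively,
\begin{equation}\label{eq:marg}
|\pi_p(\alpha=0)-\pi_{p'}(\alpha'=0)|=\cO(\sqrt{E_\Gamma}),\qquad\pi_p(\alpha=\omega')\ge1-\cO(\sqrt{E_\Gamma}).
\end{equation}

\xhdr{One link} Fix a link $(k,\xi)$, and let $\mathcal E_{k,\xi}$ be the contribution of its wires to $\mathcal E$. By the Cauchy--Schwarz inequality, $\mathbb E_x\|u_{(0,x)}-u_{(\pm d,x)}\|^2=\cO(d^2\mathcal E_{k,\xi})$. Let $I_\pm$ be the event $\{a=0,\ c_\pm\neq0\}$. Parseval's identity gives
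\[
\pi_0(I_\pm)\le2\pi_{\pm d}(I_\pm)+\cO(d^2\mathcal E_{k,\xi}).
\]
The probability of $I_\pm$ is that of $a=0$ minus that of $(a,c_\pm)=0$. So \eqref{eq:marg}, applied to (E2) and (E3), compares $\pi_{\pm d}(I_\pm)$ with $\pi_{(k,\pm)}(a_\xi=0,\ c\ne0)$. Since $\{a=0\}\subseteq\{b=0\}\cup I_+\cup I_-$, we obtain
\begin{equation}\label{eq:link}
\pi_0(a=0)-\pi_0(b=0)\le2\sum_\pm\pi_{(k,\pm)}(a_\xi=0,\ c\neq0)+\cO\Bigl(d^2\mathcal E_{k,\xi}+\sum_\Gamma\sqrt{E_\Gamma}\Bigr),
\end{equation}
where $\Gamma$ ranges over the four couplings between this link and the codes.

\xhdr{All links} Sum \eqref{eq:link} over $k$ and $\xi$. By (E1), (E4) with $\omega=1$, and \eqref{eq:marg}, the left sides telescope to at least $q-\cO(\sum_\Gamma\sqrt{E_\Gamma})$, where $\Gamma$ now ranges over all couplings and pins. In a fixed code, the events $\{a_\xi=0,\ c\ne0\}$ are disjoint for different $\xi$. So the first terms on the right sum to at most $4m\le q/2$. By the Cauchy--Schwarz inequality,
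\[
q/2\le\cO\bigl(m\mathcal E+\sqrt{mq\,\mathcal E}\bigr),
\]
and therefore $\mathcal E=\Omega(q/m)$.
\end{proof}

Let $H$ be the disjoint union of $G_0$ and $G_1$. The two graphs have the same vertex names. For a vertex $i$, let $\hat\imath$ be the vertex with the same name in the other graph.

\begin{lemma}\label{lem:colors}
On $H$, the colors of $\rcwl$ satisfy $v^t_{ii}=v^t_{\hat\imath\hat\imath}$ for all vertices $i$ and all $t<(m-1)d$.
\end{lemma}

\begin{proof}
We regard the bundles, variables, and equations of $\Phi_0$ and $\Phi_1$ as distinct.

\xhdr{Exposed functionals} For a linear map $\alpha$ on a label space, let $[\alpha]$ be the space of functionals that factor through $\alpha$. Since $(a,c_\pm,b)$ is a coordinate system, $[a,c_\pm]\cap[b]=0$. Write $t=(\kappa-1)d+s$ with $0\le s<d$, so that $1\le\kappa\le m-1$. For a site $p$ of a bundle $B$ on level $k$, define the subspace $U_t(p)\subseteq\Sigma_B^*$ as follows.
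\begin{itemize}
\item If $k<\kappa$, or if $k=\kappa$ and $B$ is a code, it is $\Sigma_B^*$.
\item If $k=\kappa$ and $B$ is a link, it is $[a,c_+]$ for $p\ge d-s$, it is $[a,c_-]$ for $p\le s-d$, and it is $[a]$ otherwise. In particular, it is $[a]$ for $p=0$.
\item If $k>\kappa$, it is $0$, except that it is $[b]$ on the links of level $m$.
\end{itemize}
A coupling equation is \emph{exposed} at time $t$ if both its bundles have level at most $\kappa$, and \emph{free} otherwise. The definition gives three properties.
\begin{enumerate}[label=(P\arabic*)]
\item Let a coupling equation have direction $y$ at site $p$. If it is exposed, then $y\in U_t(p)$. If it is free, then $y\notin U_t(p)+U_t(p')$ for every site $p'$ of the same bundle.
\item The functionals $\lambda\alpha$ of a pin at $p$ lie in $U_t(p)$.
\item If $t\ge1$, and $p'=p$ or $p'$ is joined to $p$ by a wire, then $U_{t-1}(p')\subseteq U_t(p)$.
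\end{enumerate}
For free equations in (P1), the sum of subspaces is nonzero in only two cases. On level $\kappa$, we have $p=0$ and $y\in[b]$, and the sum lies in $[a,c_+]$ or in $[a,c_-]$. On the links of level $m$, the sum is $[b]$, and $y$ lies in $[a,c_+]$ or in $[a,c_-]$.

\xhdr{Pebbles} An \emph{object} is a variable or a coupling equation. The vertices of $H$ are partitioned into the \emph{fibers} $\{o^s\}_s$ of the objects $o$. A \emph{pebble} $(o,g)$ is an object with an assignment $g$ of bits to its variables, which must satisfy $o$ if $o$ is an equation. It defines a bijection, also written $g$, that sends $o^s$ to the vertex $o^{s+g}$ of the other graph.

Put $\sigma_B\coloneqq(0,1,0)$ for the links of level $m$, so that $b(\sigma_B)=1$, and $\sigma_B\coloneqq0$ for all other bundles. The \emph{normalized value} of $g$ at a variable $(p,x)$ of $B$ is $g(p,x)+x(\sigma_B)$.

Two pebbles \emph{match} if the following conditions hold. If the objects are equal, or one is a variable of the other, the assignments agree on the shared variables. If the objects are the two variables of a wire or pin equation, their normalized values are equal. In the latter case, the sum of their actual values is the sum of the right-hand sides of that equation in $\Phi_0$ and $\Phi_1$.

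If $(o,g)$ and $(o',g')$ match, then
\begin{equation}\label{eq:match}
v^0_{ij}=v^0_{g(i)\,g'(j)}\qquad\text{for all $i$ in the fiber of $o$ and $j$ in the fiber of $o'$.}
\end{equation}
For the pairs of objects just listed, this follows from the formulas for the energy. For all other pairs, the weight between the two fibers is constant and is the same in both graphs. Here we use that a coupling equation contributes equally to all four pairs $\nu_l^s,\nu_{l'}^{s'}$ with $l\neq l'$.

Variables $(p,x)$ and $(p',x')$ of the same bundle are \emph{tied} at time $t$ if $x+x'\in U_t(p)+U_t(p')$. A pair of pebbles is \emph{$t$-good} if any two tied variables, from the same pebble or from different pebbles, have equal normalized values. By (P2), a $t$-good pair matches. By (P3), it is also $(t-1)$-good when $t\ge1$.

\xhdr{Extension claim} \emph{Let $t\ge1$, let the pair $(o,g),(o',g')$ be $t$-good, and let $o''$ be any object. Then some pebble $(o'',g'')$ matches $(o,g)$ and forms a $(t-1)$-good pair with $(o',g')$.}

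In the proof of the claim, ties and exposure refer to time $t-1$ unless stated otherwise. Call a variable \emph{forced} if it is tied to a variable of $o'$. It must then receive the normalized value of that variable. This requirement is unambiguous. Indeed, if a variable is tied to both variables of one side of $o'$, then $o'$ is exposed by (P1), so these two variables are tied to each other.

If $o''=o$, or $o''$ is a variable of $o$, restrict $g$. If $o$ and $o''$ are the variables of a wire or pin equation, give $o''$ the normalized value of $o$. By (P2) and (P3), every variable tied to $o''$ is tied to $o$ at time $t$, so this choice is good. If $o''$ is any other variable, give it its forced value if it has one, and any value otherwise.

It remains to treat a coupling equation $o''\ne o$. If $o$ is one of its variables, then $g$ \emph{prescribes} the value of that variable. This value agrees with any forced value, because the original pair is $(t-1)$-good.

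Suppose that $o''$ is exposed. By (P1), the two variables of a side are tied to the same variables of $o'$. So we can give them a common normalized value that respects all forced and prescribed values. Both bundles have level less than $m$, so $\sigma_B=0$ for both, and the equation is satisfied.

Suppose that $o''$ is free. By (P1), no two of its variables are tied to each other. If some variable is neither forced nor prescribed, we use it to satisfy the equation. Otherwise, at least three variables are forced. Then $o'$ is a coupling equation between the same two bundles, and hence between the same two sites. On one side, say at $p$, both variables of $o''$ are forced. By (P1), they are tied to different variables of $o'$. So the directions $y''$ and $y'$ of the two equations at $p$ satisfy $y''+y'\in U_{t-1}(p)$. If $y''+y'$ were nonzero, it would be the direction of another free equation between these sites, contradicting (P1). Thus $y''=y'$.

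For equations between two given sites, the direction on one side determines the direction on the other. So the directions agree on the other side too. There, one variable is forced, and hence both are, by different variables of $o'$. The four forced normalized values of $o''$ therefore have the same sum as the normalized values of $o'$. As the directions agree, the sums of the actual values agree as well. So the forced values satisfy $o''$, which proves the claim.

\xhdr{Proof by induction} We show that, for every $t$-good pair $(o,g),(o',g')$ and all $i,j$ in the respective fibers,
\[
v^t_{ij}=v^t_{g(i)\,g'(j)} .
\]
For $t=0$, this is \eqref{eq:match}. For $t\ge1$, the colors in round $t-1$ agree by induction. Choose a pebble on every object $o''$ by the extension claim. Together, these pebbles define a permutation $\varphi$ of the vertices of $H$. By \eqref{eq:match} and the induction hypothesis, every vertex $u$ satisfies
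\[
C_{iu}=C_{g(i)\,\varphi(u)},\qquad v^{t-1}_{uj}=v^{t-1}_{\varphi(u)\,g'(j)} .
\]
So the first multisets in the update agree. Exchanging the roles of the two pebbles shows that the second multisets agree. This completes the induction.

Finally, by (P1), the pebble with the all-zero assignment on any object forms a $t$-good pair with itself. It maps $i$ to $\hat\imath$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $T\le(m-1)d-2$ and $\Delta\coloneqq f^*(G_0)-f^*(G_1)$. Note that $f^*(H)=f^*(G_0)+f^*(G_1)$.

Let $y$ be feasible for $H$ and constant on the diagonal classes of round $T$. By Lemma~\ref{lem:colors}, it has the same sum on both graphs. Its restriction to $G_0$ is feasible, so $\one^\top y\ge2f^*(G_0)=f^*(H)+\Delta$.

Let $X$ be feasible for $H$ and constant on the classes of round $T$. Then $(LX)_{ii}=\sum_uC_{iu}(1-X_{iu})$ is a function of $v^{T+1}_{ii}$. By Lemma~\ref{lem:colors}, the two graphs contribute equally to $\ip LX$, so $\ip LX\le2f^*(G_1)=f^*(H)-\Delta$.

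Normalizing $H$ does not change the color classes. By Lemma~\ref{lem:gap} and $\|C\|_1=\cO(mq)$, it turns $\Delta$ into a gap larger than $c_1/m^2=c_1d^{-4}$, for an absolute constant $c_1>0$. Take $d\coloneqq\lfloor(c_1/\eps)^{1/4}\rfloor$. Then the gap exceeds $\eps$, the graph has $\mathrm{poly}(1/\eps)$ vertices, and $(m-1)d-2=\Omega(\eps^{-3/4})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}

\begin{proof}
Let $\mathcal W$ be the space of real matrices that are constant on the stable classes of $\rwl$. Let $\mathcal D$ be the space of diagonal matrices whose $i$th entry is a function of $v^\infty_{ii}$. By stability, $C\mathcal W\subseteq\mathcal W$. The color $v_{ij}^\infty$ also determines the multiset of colors in row $i$, whose only diagonal color is $v^\infty_{ii}$. Hence $\mathcal D\mathcal W\subseteq\mathcal W$. Since $I\in\mathcal W$, the algebra $\mathcal A$ generated by $C$ and $\mathcal D$ lies in $\mathcal W$. It contains $I$ and is closed under transposition.

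Let $Y$ be the orthogonal projection of $X^*$ onto $\mathcal A$. Then $Y$ is symmetric. Its negative part $Y_-\succeq0$ is a polynomial in $Y$, so it lies in $\mathcal A$, and
\[
-\|Y_-\|_F^2=\ip Y{Y_-}=\ip{X^*}{Y_-}\ge0 .
\]
Thus $Y\succeq0$. The diagonal part $D$ of $Y-I$ lies in $\mathcal D$, so $\|D\|_F^2=\ip{Y-I}D=\ip{X^*-I}D=0$. Finally, $\ip CY=\ip C{X^*}$. So $Y$ is optimal, and $\|Y\|_F\le\|X^*\|_F$. By the choice of $X^*$, we have $X^*=Y\in\mathcal W$. It follows that $y_i^*=\sum_uC_{iu}(1-X^*_{ui})$ is a function of $v^\infty_{ii}$.
\end{proof}

\end{document}
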